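\documentclass[12pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newcommand{\id}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\bra}[1]{\langle #1 \rvert}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the optimal rate for\\ gentle quantum state certification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum measurement is $\alpha$-gentle if it moves no state by more than $\alpha$ in trace distance. Butucea, Johannes and Stein showed that $\Theta(\frac{d^3}{\alpha^2\epsilon^2})$ copies are necessary and sufficient to decide, with fixed unentangled $\alpha$-gentle measurements, whether a $d$-dimensional state is maximally mixed or $\epsilon$-far from it. We give a short and self-contained proof of this theorem. The lower bound uses no random alternatives, no $\chi^2$-distance and no random matrix estimate. We subtract a truncated quadratic from the power function of the test, apply the second derivative test at a minimum of the difference, and conclude by the Cauchy--Schwarz inequality. The upper bound uses two-outcome measurements and the variance of a product of two averages. The proof works in every dimension $d\ge2$, whether or not a complete set of mutually unbiased bases exists, and for all $\alpha$ bounded away from~$1$.
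\end{abstract}

\section{Introduction}

Learning about a quantum system changes it, and an experimenter who wants to use the system again has to keep that change small. Each measurement then reveals less, so more copies are needed. We are concerned with the number of copies needed for certification. Given $n$ copies of an unknown state $\rho\in\mathbb{C}^{d\times d}$ and a description of a state $\rho_0$, one has to decide between
\begin{equation}\label{eq:task}
H_0:\rho=\rho_0\qquad\text{and}\qquad H_1:\norm{\rho-\rho_0}_{Tr}>\epsilon .
\end{equation}
The copies are measured separately, the measurements are fixed in advance, and no outcome may move a copy by more than $\alpha$ in trace distance. \citet{BJS26} determined the sample complexity of this problem. The purpose of this paper is to prove their theorem by more elementary means.

\subsection{Related Work}

\textbf{State Certification.}
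Without gentleness, unentangled measurements need $\Theta(d^{3/2}/\epsilon^2)$ copies if they may be chosen at random \citep{BCL20} and $\Theta(d^2/\epsilon^2)$ copies if they are fixed \citep{Yu21,LA24a}. The lower bound of \citet{LA24a} perturbs $\rho_0$ by a random signed sum of the directions to which the measurements are least sensitive. An operator norm estimate shows that the result is usually a state in $H_1$, and the mixture is compared with $H_0$ by the $\chi^2$-method of \citet{ACT20}. \citet{LA24b} extended this argument to restricted measurements, and it also underlies the recent bound for fixed Pauli measurements of \citet{ADLY26}. In addition, \citet{LA24b} showed that $O(d^3/\epsilon^2)$ measurements of fixed Pauli observables suffice when $d$ is a power of two. Our algorithm follows their plan of measuring every element of an operator basis.

\medskip\noindent\textbf{Gentleness.}
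The notion used here is due to \citet{AR19}. \citet{BJS25} introduced its local form, settled the case of qubits, and constructed a gentle two-outcome measurement called the quantum Label Switch. For larger $d$, \citet{BJS26} obtained the upper bound from mutually unbiased bases and the analysis of the RAPPOR mechanism by \citet{ACFST21}, and the lower bound by the method of Liu and Acharya. Theirs is the only earlier proof of the theorem that we know. The corresponding estimation problem is treated by \citet{BJS26b}.

\medskip\noindent\textbf{Connections to Fisher Information.}
Bounds on the trace of the Fisher information are a familiar route to lower bounds in estimation, both for unentangled measurements \citep{GM00} and under local privacy \citep{BCO20}. We use such a bound for testing, through a second order Cram\'er--Rao inequality in the manner of \citet{Bha46}. Judging a test by the curvature of its power function at the null hypothesis is also classical \citep{Isa51}, and touching a function by a paraboloid is the usual proof of the maximum principle. The step that we have not seen elsewhere is Lemma~\ref{lem:curvature}, which derives large curvature at some state from a bound on the minimax error.

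\section{Main Results}

Throughout, $d\ge2$ and $\alpha,\epsilon\in(0,1)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} below combine to the following explicit form of the main theorem of \citet{BJS26}.

\begin{theorem*}[Minimax Sample Complexity]
Let $\rho_0=\frac1d\id$ and $\epsilon\le\frac15$. Let $n^*$ be the least number of copies for which fixed, unentangled, locally-$\alpha$-gentle measurements solve~\eqref{eq:task} with success probability at least $2/3$. Then
\[
10^{-4}(1-\alpha)^4\,\frac{d^3}{\alpha^2\epsilon^2}\;\le\;n^*\;\le\;18\,\frac{d^3}{\alpha^2\epsilon^2}.
\]
In particular, $n^*=\Theta\big(\frac{d^3}{\alpha^2\epsilon^2}\big)$ for $\alpha$ bounded away from $1$.
\end{theorem*}

\noindent\textbf{The Range of Parameters.}
The original proof takes $\epsilon<\frac1{200}$, $\alpha$ bounded away from $\frac12$, and a dimension with a complete set of mutually unbiased bases. All of these cases are covered here. Some restriction on $\epsilon$ and $\alpha$ is unavoidable, since $H_1$ is empty for $\epsilon\ge1-\frac1d$ and every measurement is $1$-gentle.

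\medskip\noindent\textbf{Upper Bound via Two-Outcome Measurements.}
For a unitary $U$, the operators $\id\pm\alpha U$ move a unit vector by $\alpha$. After normalization they form a gentle measurement whose outcome is a sign with mean of order $\alpha\re\Tr[\rho U]$. As $U$ runs through a basis of unitaries, certification becomes a test on the biases of $2d^2$ independent coins.

\medskip\noindent\textbf{Lower Bound via the Second Derivative Test.}
The rejection probability of a good test rises by a constant between $\rho_0$ and $H_1$. This forces its second derivative, at some state, to be at least of order $d/\epsilon^2$ on a subspace of dimension $D\ge d^2/4$. Such curvature requires a Fisher information with trace at least of order $D^{3/2}d/\epsilon^2$, while each gentle measurement contributes only $O(\alpha^2d)$. Table~\ref{tab:comparison} lists what replaces each part of the original proof.

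\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.9cm}p{6.8cm}p{5.2cm}}
\toprule
 & \textbf{\citet{BJS26}} & \textbf{This paper}\\
\midrule
Measurement & mutually unbiased bases, $2^d$ outcomes & $\id\pm\alpha U$, two outcomes\\[3pt]
Its gentleness & differential privacy, Kantorovich inequality, purification & purification\\[3pt]
Error of the test & $2$-design identity, cited moment bounds for RAPPOR & Parseval, variance of a product\\[3pt]
Hard states & random signed sums, cited operator norm bound, conditioning & a minimizer on the set of states\\[3pt]
Information bound & $\chi^2$-distance of a mixture, decoupling, exponential moments & one second moment\\
\bottomrule
\end{tabular}
\caption{The tools used in the two proofs. Both also use an eigenvalue bound for gentle measurements and the trace bound that follows from it.}
\label{tab:comparison}
\end{table}

\section{Introduction to (quantum) statistics}

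We need only the following textbook facts; see \citet{NC00}.

\subsection{Quantum states}

The set $\mathcal{S}(\mathbb{C}^d)$ of states consists of the positive semi-definite $d\times d$ matrices of trace one. It is compact. States of the form $\ket\psi\bra\psi$ are called pure. Every state has a purification, that is, it is the partial trace of a pure state on $\mathbb{C}^d\otimes\mathbb{C}^d$. The states on a two-dimensional space form a ball of real dimension three, the Bloch ball, whose boundary consists of the pure states.

\subsection{Quantum measurements}

A measurement is a countable family $M=(M_y)_y$ of matrices for which the $E_y=M_y^*M_y$ sum to $\id$. We discard operators equal to zero. In the state $\rho$, the outcome $y$ has probability $\Tr[\rho E_y]$ and leaves the state $\rho_{M\to y}=M_y\rho M_y^*/\Tr[\rho E_y]$. A product measurement $M^{(1)}\otimes\dots\otimes M^{(n)}$ applied to $\rho^{\otimes n}$ has independent outcomes $R_1,\dots,R_n$. We write $\mathbb{P}_\rho$ and $\E_\rho$ for their law and expectation.

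\subsection{Quantum metrics}

We use the inner product $\langle A,B\rangle=\Tr[A^*B]$ and its norm $\norm{\cdot}_F$. For hermitian $A$ with eigenvalues $\lambda_k(A)$ we set $\norm{A}_{Tr}=\frac12\sum_k|\lambda_k(A)|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:norms}
4\norm{A}_{Tr}^2\le\rank(A)\,\norm{A}_F^2 .
\end{equation}
The partial trace does not increase the trace distance, and for unit vectors $\psi,\phi$,
\begin{equation}\label{eq:pure}
\big\lVert\,\ket\psi\bra\psi-\ket\phi\bra\phi\,\big\rVert_{Tr}
=\sqrt{1-|\langle\psi|\phi\rangle|^2}
=\min_{z\in\mathbb{C}}\norm{\psi-z\phi}.
\end{equation}

\section{Gentle measurements}

\begin{definition}
A measurement $M$ is $\alpha$-gentle if $\norm{\rho-\rho_{M\to y}}_{Tr}\le\alpha$ for every $\rho\in\mathcal{S}(\mathbb{C}^d)$ and every outcome $y$ of positive probability. A product measurement is locally-$\alpha$-gentle if each of its factors is $\alpha$-gentle.
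\end{definition}

Each of our two bounds rests on one fact about this definition. Both facts are proved in Appendix~\ref{app:gentle}. Put
\[
\beta=\frac{2\alpha}{1+\alpha^2}\ge\alpha
\qquad\text{and}\qquad
\kappa=\Big(\frac{1+\alpha}{1-\alpha}\Big)^2-1=\frac{4\alpha}{(1-\alpha)^2}.
\]

\begin{theorem}\label{thm:gentle}\leavevmode
\begin{enumerate}
\item[i)] For every unitary $U$, the operators $M^U_{\pm1}=(\id\pm\alpha U)/\sqrt{2(1+\alpha^2)}$ form an $\alpha$-gentle measurement $M^U$. In the state $\rho$, its outcome has mean $\beta\re\Tr[\rho U]$.
\item[ii)] Every $\alpha$-gentle measurement satisfies $\lambda_{max}(E_y)\le(1+\kappa)\lambda_{min}(E_y)$ for all $y$.
\end{enumerate}
\end{theorem}

For hermitian $U$, the measurement $M^U$ is the quantum Label Switch of \citet{BJS25}. Part ii) says that gentleness implies differential privacy, which goes back to \citet{AR19}. \citet{BJS25} proved it with this constant for positive $M_y$, and with a larger constant for general $M_y$ and $\alpha<\frac12$. The form above can also be deduced from the minimax theorem of \citet{AP71}, but we prove it directly.

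\section{Quantum state certification}

A test $\Delta$ is a function of $R_1,\dots,R_n$ with values in $[0,1]$, the probability of rejecting $H_0$. Its power function and its error are
\[
f(\rho)=\E_\rho[\Delta]
\qquad\text{and}\qquad
P_e=f(\rho_0)+\sup_{\norm{\rho-\rho_0}_{Tr}>\epsilon}\big(1-f(\rho)\big).
\]
A test with $P_e\le\frac13$ succeeds with probability at least $\frac23$ under both hypotheses. Conversely, such a success probability implies $P_e\le\frac23$.

\subsection{A locally gentle state certification algorithm}

For $j,k\in\mathbb{Z}_d$, define the Weyl unitary $W_{jk}$ by $W_{jk}\ket l=e^{2\pi\mathrm{i}kl/d}\ket{l+j}$. Summing a geometric series gives $\langle W_{jk},W_{j'k'}\rangle=d\,\delta_{jj'}\delta_{kk'}$, so these $d^2$ matrices form an orthogonal basis of $\mathbb{C}^{d\times d}$. Let $\mathcal{U}$ consist of the $2d^2$ unitaries $W_{jk}$ and $\mathrm{i}W_{jk}$. For hermitian $A$, Parseval's identity reads
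\begin{equation}\label{eq:parseval}
\sum_{U\in\mathcal{U}}\big(\re\Tr[AU]\big)^2=\sum_{j,k}\big|\Tr[AW_{jk}]\big|^2=d\,\norm{A}_F^2 .
\end{equation}

Set $c=2\alpha^2\epsilon^2$ and $m=\lceil 8d/c\rceil$. For each $U\in\mathcal{U}$, apply $M^U$ to two fresh batches of $m$ copies. Subtract the known number $\beta\re\Tr[\rho_0U]$ from the average outcome of each batch, and call the results $X_U$ and $X'_U$. Reject $H_0$ if
\begin{equation}\label{eq:test}
T:=\sum_{U\in\mathcal{U}}X_UX'_U>c .
\end{equation}
By Theorem~\ref{thm:gentle} i), this measurement is locally-$\alpha$-gentle.

\begin{theorem}\label{thm:upper}
For every reference state $\rho_0$, the test~\eqref{eq:test} uses at most $18\,d^3/(\alpha^2\epsilon^2)$ copies and has $P_e\le\frac13$.
\end{theorem}

\begin{proof}
The number of copies is $4d^2m\le4d^2(4d+1)/(\alpha^2\epsilon^2)\le18\,d^3/(\alpha^2\epsilon^2)$.

All the variables $X_U,X'_U$ are independent. Both $X_U$ and $X'_U$ have mean $\theta_U=\beta\re\Tr[(\rho-\rho_0)U]$ and variance $v_U\le1/m$. By~\eqref{eq:parseval} and~\eqref{eq:norms},
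\begin{align*}
h:=\E_\rho[T]&=\sum_U\theta_U^2=\beta^2d\,\norm{\rho-\rho_0}_F^2\ge4\alpha^2\norm{\rho-\rho_0}_{Tr}^2,\\
\Var_\rho[T]&=\sum_U\big((\theta_U^2+v_U)^2-\theta_U^4\big)\le\frac{2h}{m}+\frac{2d^2}{m^2}.
\end{align*}
Under $H_0$ we have $h=0$, and Chebyshev's inequality gives $\mathbb{P}_{\rho_0}(T>c)\le2d^2/(mc)^2\le\frac1{32}$. Under $H_1$ we have $h>2c$, hence $mh\ge16d$ and
\[
\mathbb{P}_\rho(T\le c)\le\frac{4\Var_\rho[T]}{h^2}\le\frac{8}{mh}+\frac{8d^2}{(mh)^2}\le\frac14+\frac1{32}.
\]
Thus $P_e\le\frac5{16}$.
\end{proof}

\begin{remark}
If $\rho$ and $\rho_0$ are known to have rank at most $r$, then~\eqref{eq:norms} gives $h>2\alpha^2\epsilon^2d/r$ under $H_1$. The same proof with $c=\alpha^2\epsilon^2d/r$ recovers the bound $O(\frac{d^2r}{\alpha^2\epsilon^2})$ of \citet[Remark~1]{BJS26}.
\end{remark}

\section{Optimality of the algorithm}

\begin{theorem}\label{thm:lower}
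Let $\rho_0=\frac1d\id$ and $\epsilon\le\frac15$. If a test based on a locally-$\alpha$-gentle measurement of $n$ copies has $P_e<\frac34$, then
\[
n\ge10^{-4}(1-\alpha)^4\,\frac{d^3}{\alpha^2\epsilon^2}.
\]
\end{theorem}

The power function can be written as
\[
f(\rho)=\Tr[\rho^{\otimes n}B],\qquad B=\sum_y\Delta(y)\,E^{(1)}_{y_1}\otimes\dots\otimes E^{(n)}_{y_n}.
\]
It is therefore a polynomial, defined on all hermitian matrices. We write $\partial_V^2f(\sigma)$ for the second derivative of $t\mapsto f(\sigma+tV)$ at $t=0$. If $P_e<\frac34$, then
\begin{equation}\label{eq:gap}
f(\rho)>f(\rho_0)+\tfrac14\qquad\text{for every state $\rho$ with }\norm{\rho-\rho_0}_{Tr}>\epsilon .
\end{equation}
The first lemma bounds the curvature of $f$ from below and makes no reference to measurements.

\begin{lemma}\label{lem:curvature}
Let $\rho_0=\frac1d\id$, $\epsilon\le\frac15$ and $\gamma=d/(100\epsilon^2)$. If a polynomial $f$ satisfies~\eqref{eq:gap}, then there are a state $\sigma$ and a real vector space $L$ of traceless hermitian matrices, of dimension $D\ge d^2/4$, such that
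\[
\partial_V^2f(\sigma)\ge2\gamma\norm{V}_F^2\qquad\text{for all }V\in L.
\]
\end{lemma}

\begin{proof}
Put $\tau=5\epsilon/d\le1/d$ and
\[
g(\rho)=\gamma\sum_{k=1}^d\min\big\{\lambda_k(\rho-\rho_0)^2,\ \tau^2\big\}.
\]
This function is continuous, $g(\rho_0)=0$, and $g\le\gamma d\tau^2=\frac14$. Let $\sigma$ minimize $f-g$ over $\mathcal{S}(\mathbb{C}^d)$. Then $f(\sigma)\le f(\rho_0)+g(\sigma)\le f(\rho_0)+\frac14$, so $\norm{\sigma-\rho_0}_{Tr}\le\epsilon$ by~\eqref{eq:gap}.

Consequently, at most $2\epsilon/\tau=2d/5$ eigenvalues of $\sigma-\rho_0$ have modulus $\tau$ or more. The eigenvectors of the others span a space $H$ of dimension $r\ge3d/5>1$. Let $L$ be the space of traceless hermitian matrices supported on $H$. Since $r\ge2$, its dimension is $D=r^2-1\ge\frac34r^2\ge d^2/4$.

Fix $V\in L$ and write $\sigma-\rho_0=A\oplus A'$ along $H\oplus H^\perp$. Adding $tV$ changes only the first block, and for small $|t|$ the spectrum of $A+tV$ remains in $(-\tau,\tau)$. For such $t$ the matrix $\sigma+tV$ is a state, because $\tau\le1/d$, and
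\[
g(\sigma+tV)=\gamma\norm{A+tV}_F^2+\gamma(d-r)\tau^2 .
\]
Hence $t\mapsto f(\sigma+tV)-\gamma\norm{A+tV}_F^2$ has a local minimum at $0$. Its second derivative there, which equals $\partial_V^2f(\sigma)-2\gamma\norm{V}_F^2$, is non-negative.
\end{proof}

The second lemma bounds the curvature from above. Fix a locally-$\alpha$-gentle measurement, a state $\sigma$, and orthonormal traceless hermitian matrices $V_1,\dots,V_D$. By Theorem~\ref{thm:gentle} ii), every $E^{(i)}_y$ is positive definite. We may therefore define the scores and the Fisher information matrix $F$ at $\sigma$ by
\[
S_i=\frac{E^{(i)}_{R_i}}{\Tr\big[\sigma E^{(i)}_{R_i}\big]}-\id,
\qquad S_{ia}=\langle V_a,S_i\rangle,
\qquad F^{(i)}_{ab}=\E_\sigma[S_{ia}S_{ib}],
\qquad F=\sum_{i=1}^nF^{(i)} .
\]
The matrix $F$ is real and positive semi-definite. For $\sigma=\frac1d\id$ it represents, up to scaling, the measurement information channel of \citet{LA24b}, and part i) below corresponds to Proposition~5~(iv) of \citet{BJS26}.

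\begin{lemma}\label{lem:information}\leavevmode
\begin{enumerate}
\item[i)] $\Tr[F]\le nd\kappa^2$.
\item[ii)] The power function $f$ of any test satisfies, for all $w_1,\dots,w_D\ge0$,
\[
\sum_aw_a\,\partial_{V_a}^2f(\sigma)\le\Big(2\sum_{a,b}w_aw_b\,(F_{ab})^2\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
i) The number $\Tr[\sigma E^{(i)}_y]$ lies between the extreme eigenvalues of $E^{(i)}_y$. By Theorem~\ref{thm:gentle} ii), the spectrum of $S_i$ then lies in $[-\kappa,\kappa]$. Hence $\sum_aS_{ia}^2\le\norm{S_i}_F^2\le d\kappa^2$. Take expectations and sum over $i$.

ii) Under $\mathbb{P}_\sigma$ the $S_i$ are bounded and independent, with mean $\sum_yE^{(i)}_y-\id=0$. Since $V_a$ is traceless, $\Tr[(\sigma+tV_a)E^{(i)}_{R_i}]=\Tr[\sigma E^{(i)}_{R_i}]\,(1+tS_{ia})$. Thus $f(\sigma+tV_a)=\E_\sigma[\Delta\prod_i(1+tS_{ia})]$, and
\[
\partial_{V_a}^2f(\sigma)=\E_\sigma[\Delta\,Q_a],\qquad\text{where }Q_a=\sum_{i\ne j}S_{ia}S_{ja}.
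\]
In the expansion of $\E_\sigma[Q_aQ_b]$, a term vanishes unless both factors involve the same two copies. Therefore
\[
\E_\sigma[Q_aQ_b]=2\sum_{i\ne j}F^{(i)}_{ab}F^{(j)}_{ab}=2(F_{ab})^2-2\sum_i\big(F^{(i)}_{ab}\big)^2\le2(F_{ab})^2 .
\]
As $|\Delta|\le1$, Cauchy--Schwarz gives $\E_\sigma[\Delta\sum_aw_aQ_a]\le(\sum_{a,b}w_aw_b\,\E_\sigma[Q_aQ_b])^{1/2}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\sigma$ and $L$ from Lemma~\ref{lem:curvature}. Choose an orthonormal basis $V_1,\dots,V_D$ of $L$ in which $F$ is diagonal, with entries $\mu_1,\dots,\mu_D$. The two lemmas give
\[
2\gamma\sum_aw_a\le\Big(2\sum_aw_a^2\mu_a^2\Big)^{1/2}\qquad\text{for all }w_1,\dots,w_D\ge0 .
\]
Taking a single non-zero weight shows that every $\mu_a$ is positive. Now take $w_a=1/\mu_a$. By Cauchy--Schwarz and Lemma~\ref{lem:information} i),
\[
\sqrt{2D}\;\ge\;2\gamma\sum_a\frac1{\mu_a}\;\ge\;\frac{2\gamma D^2}{\sum_a\mu_a}\;\ge\;\frac{2\gamma D^2}{nd\kappa^2}.
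\]
Inserting $\gamma=d/(100\epsilon^2)$, $D\ge d^2/4$ and $\kappa=4\alpha/(1-\alpha)^2$, we obtain
\[
n\ge\frac{\sqrt2\,\gamma D^{3/2}}{d\kappa^2}\ge\frac{\sqrt2}{12800}\,(1-\alpha)^4\frac{d^3}{\alpha^2\epsilon^2}\ge10^{-4}(1-\alpha)^4\frac{d^3}{\alpha^2\epsilon^2}.\qedhere
\]
\end{proof}

The same lemmas yield the two further lower bounds of \citet{BJS26}. The first is their Corollary~6, where the measurement and the test may depend on a shared random seed. The weights can then no longer be adapted to $F$, so we take them equal.

\begin{corollary}
Let $\rho_0=\frac1d\id$ and $\epsilon\le\frac15$. With randomized locally-$\alpha$-gentle measurements, an error $P_e<\frac34$ requires $n=\Omega\big((1-\alpha)^4\frac{d^2}{\alpha^2\epsilon^2}\big)$.
\end{corollary}

\begin{proof}
Averaging $B$ over the seed shows that the overall power function is again a polynomial. Apply Lemma~\ref{lem:curvature} to it and fix an orthonormal basis $(V_a)$ of $L$. For each value $\xi$ of the seed, Lemma~\ref{lem:information} with $w_a=1$ gives
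\[
\sum_a\partial^2_{V_a}f_\xi(\sigma)\le\sqrt2\,\norm{F_\xi}_F\le\sqrt2\,\Tr[F_\xi]\le\sqrt2\,nd\kappa^2 .
\]
Averaging over $\xi$ yields $2\gamma D\le\sqrt2\,nd\kappa^2$, which is the claim.
\end{proof}

The second concerns reference states with $\lambda_{min}(\rho_0)\ge c_0/d$, for which we assume $\epsilon\le c_0/20$. The form of $\rho_0$ was used only to check that $\sigma+tV$ is a state. Let $P$ be the projection onto the kernel of $\sigma$. Then $\rank(P)\,c_0/d\le\Tr[P(\rho_0-\sigma)]\le\epsilon$, so $\rank(P)\le d/20$. In Lemma~\ref{lem:curvature}, let $L$ consist of the traceless hermitian matrices supported on the intersection of $H$ with the range of $\sigma$. For these $V$, the matrix $\sigma+tV$ is a state for small $|t|$. The intersection has dimension at least $11d/20>1$, so $D\ge d^2/5$. Both lower bounds therefore hold for such $\rho_0$, with a smaller absolute constant.

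\appendix
\section{Proof of Theorem~\ref{thm:gentle}}\label{app:gentle}

\begin{proof}[Proof of i)]
We have $E_{\pm1}=\frac12\id\pm\frac\beta4(U+U^*)$. These operators sum to $\id$, and the mean outcome is $\Tr[\rho(E_{+1}-E_{-1})]=\beta\re\Tr[\rho U]$.

Let the unit vector $\Psi$ purify $\rho$, and put $\Phi=\Psi\pm\alpha(U\otimes\id)\Psi$. Then $\Phi/\norm\Phi$ purifies $\rho_{M^U\to\pm1}$. By contractivity of the partial trace and~\eqref{eq:pure},
\[
\norm{\rho-\rho_{M^U\to\pm1}}_{Tr}\le\min_{z\in\mathbb{C}}\norm{\Psi-z\Phi}\le\norm{\Psi-\Phi}=\alpha .\qedhere
\]
\end{proof}

In part ii), the use of the Bloch ball is taken from the proof of the Toeplitz--Hausdorff theorem by \citet{Dav71}. The final choice of $p$ is the one made for positive operators by \citet{BJS25}.

\begin{proof}[Proof of ii)]
Let $s\ge t\ge0$ be the largest and smallest singular values of $M_y$. Choose orthonormal vectors $u,v$ with $\norm{M_yu}=s$ and $\norm{M_yv}=t$. By~\eqref{eq:pure}, gentleness on a pure state $\rho$ means that
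\begin{equation}\label{eq:angle}
(1-\alpha^2)\Tr[\rho E_y]\le\big|\Tr[\rho M_y]\big|^2 .
\end{equation}
The inequality is trivial if $y$ has probability zero.

We claim that~\eqref{eq:angle} holds on the whole Bloch ball of $\operatorname{span}\{u,v\}$. The map $\rho\mapsto\Tr[\rho M_y]\in\mathbb{C}$ is affine from three real dimensions to two, so every interior point of the ball lies on a chord along which this map is constant. The endpoints of the chord are pure and satisfy~\eqref{eq:angle}. Since the left side of~\eqref{eq:angle} is affine in $\rho$, the inequality holds along the chord.

Apply this to $\rho=p\ket u\bra u+(1-p)\ket v\bra v$. As $|\bra uM_y\ket u|\le s$ and $|\bra vM_y\ket v|\le t$, we get
\[
(1-\alpha^2)\big(ps^2+(1-p)t^2\big)\le\big(ps+(1-p)t\big)^2\qquad\text{for all }p\in[0,1].
\]
If $t=0$, any $0<p<1-\alpha^2$ forces $s=0$, and there is nothing to prove. Otherwise $p=t/(s+t)$ gives $1-\alpha^2\le4st/(s+t)^2$, that is, $(s-t)/(s+t)\le\alpha$. Hence
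\[
\frac{\lambda_{max}(E_y)}{\lambda_{min}(E_y)}=\frac{s^2}{t^2}\le\Big(\frac{1+\alpha}{1-\alpha}\Big)^2=1+\kappa .\qedhere
\]
\end{proof}

\end{document}
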